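# The Cost of Curvature: Function Values Needed to Minimize a Block-Sparse Quadratic or Leave Its Saddle Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many exact function values a randomized method needs to minimize a convex quadratic with condition number $\kappa$, or to leave the saddle point of a quadratic with relative negative curvature $1/\kappa$. The Hessian has a known sparsity pattern, consisting of the diagonal and dense blocks of sizes $a_j\times b_j$ with $a_j\le b_j$. If each of the $n$ variables meets at most polylogarithmically many blocks and $\kappa\ge100$, both tasks need, up to logarithmic factors,**
$$n+\sum_j\min\{a_jb_j,\ a_j^{1/4}b_j^{3/4}\sqrt\kappa\}$$
**values, and this many suffice. The result covers all band, arrowhead and skyline patterns. The count can be polynomially smaller than both the number $r$ of unknown Hessian entries and the conjugate gradient bound $n\sqrt\kappa$. For an arbitrary pattern we also show that leaving a saddle point takes $\Theta(r)$ values once $\kappa\ge4r$.**

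***Keywords*—Derivative-Free Optimization, Saddle points, Sparsity, Evaluation complexity.**

## I. INTRODUCTION

Derivative-free methods address the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$
when only values of $f$ can be computed. Two situations slow them down: a long valley, and a saddle point whose cone of descent directions is narrow. Both already occur for quadratic functions, and the usual remedy for both is to spend function values on curvature.

Frimannslund and Steihaug [8] assemble a curvature matrix from four-point differences and search along its eigenvectors. For a partially separable function they need only $r$ differences, where $r$ is the number of unknown Hessian entries, and they do not need the element functions. In their experiments the method leaves a narrow saddle at which other methods stop. Second-order convergence of such methods was later proved in [1], and a worst-case bound was given in [10].

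These results do not say whether the $r$ differences are necessary. One alternative is to run the conjugate gradient or Lanczos method [11] on finite differences, at a cost of about $n\sqrt\kappa$ values. It is natural to guess that the better of the two is optimal.

We determine the optimal cost, up to logarithmic factors, for quadratics whose Hessian pattern is a union of dense blocks with little overlap. The costs of the blocks add up, and an $a\times b$ block with $a\le b$ costs
$$\psi(a,b)=\min\{ab,\ a^{1/4}b^{3/4}\sqrt\kappa\}.\tag{2}$$
The guess is therefore right for band matrices and wrong for functions with linking variables. If the Hessian is diagonal apart from $a$ dense rows and columns, and $a=\sqrt\kappa=n^{1/5}$, both classical bounds are $n^{6/5}$. The true cost is nearly linear in $n$.

Earlier lower bounds for these tasks concern unstructured matrices. Matrix-vector products are treated in [4], [6]. Needell, Swartworth and Woodruff [16] study semidefiniteness tests from scalar measurements, with the gap measured in Schatten norms. Dorn et al. [7] prove lower bounds for exact values of dense convex quadratics in which dimension and accuracy factors multiply, and we do not claim the dense minimization case as new. Musco and Ramesh [15] obtain pattern-dependent bounds for a different task, approximating the matrix itself from matrix-vector products.

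The exponent $3/4$ is known from variance reduction for convex sums of nonconvex terms [9], [2], with a lower bound for linear-span methods in [19]. Our method carries that idea over to function values. To treat blocks of all shapes at once, it replaces momentum by a fractional difference, a device from [13]. Our lower bound holds for all methods. Like [7], it examines the matrices consistent with the observed values. One of its steps is a Gaussian analogue of the influence inequality of O'Donnell and Servedio [17], with influence in the sense of [5].

Section II defines the two tasks and relates them. Sections III and IV present and analyze the method. Section V constructs the hard functions, and Section VI proves the lower bounds and the main result, Theorem 12. Section VII works out common patterns, and Section VIII discusses what remains open.

## II. CURVATURE INFORMATION AND TWO TASKS

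Let $n\ge2$. A *block* is a pair of nonempty sets $A_j,B_j\subseteq\{1,\dots,n\}$ of sizes $a_j\le b_j$. The two sets may intersect or coincide. The *pattern* consists of the diagonal and all positions in $A_j\times B_j$ and $B_j\times A_j$. The *overlap* $\omega\ge1$ bounds the number of sets $A_j\cup B_j$ that contain any one variable. Every pattern has such a description, since blocks may be single entries.

Let $\mathcal L$ be the space of symmetric matrices that vanish outside the pattern, and let $r=\dim\mathcal L$. A method knows the pattern and $\kappa$, and adaptively requests exact values of
$$f(x)=g^Tx+\tfrac12x^THx,\qquad H\in\mathcal L.$$
Arithmetic is free and all decision rules are measurable. We consider two tasks.

* *Minimization.* Given that $\kappa^{-1}I\preceq H\preceq I$, find $x$ with $f(x)-\min f\le\frac14(f(0)-\min f)$.
* *Escape.* Given that $g=0$, $\|H\|\le1$ and $\lambda_{\min}(H)\le-1/\kappa$, find $x$ with $f(x)<0$.

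Let $T_{\min}(\kappa)$ and $T_{\rm esc}(\kappa)$ be the least positive evaluation budgets with which a randomized method succeeds with probability at least $2/3$ on every admissible function. Put
$$\Psi=n+\sum_j\psi(a_j,b_j),\qquad \Lambda=\log(2n\kappa).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

Curvature is measured by the four-point formula
$$u^THv=f(u+v)-f(u)-f(v)+f(0),$$
which we call a *probe*. The two tasks are related by shifted inverse iteration, as in [9], [4].

**Lemma 1:** $T_{\rm esc}(\kappa)\le C\Lambda^3\,T_{\min}(24\kappa)$.

*Proof.* Given a minimization method, apply it repeatedly to $f(x+\cdot)-f(x)$, where $x$ is the current point, and accept a step only if $f$ decreases. Each call divides the optimality gap by four with probability at least $2/3$. For any fixed exponent $C'$, therefore, $O(\Lambda)$ calls solve an admissible linear system with relative error and failure probability at most $(2n\kappa)^{-C'}$.

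Now take an escape problem and let $\lambda=\lambda_{\min}(H)$. Try each of the $O(\Lambda)$ shifts $s=\kappa^{-1}(9/8)^i\le2$, $i\ge0$. For one of them, $\mu=s+\lambda$ lies in $[|\lambda|/8,|\lambda|/2]$. Then $(H+sI)/3$ belongs to $\mathcal L$ and has its spectrum in $[1/(24\kappa),1]$.

The matrix $\mu(H+sI)^{-1}$ has norm one and fixes the eigenvectors belonging to $\lambda$. It contracts by at least $1/2$ the eigenvectors of $H$ with eigenvalue at least $\lambda/2$. With probability $0.9$, a random unit vector has a component of size at least $c/\sqrt n$ along a given eigenvector for $\lambda$. After $k=\lceil C\Lambda\rceil$ multiplications it becomes a vector $x$ with
$$x^THx\le-\frac{c^2}{n\kappa}+4^{-k}\le-\frac{c^2}{2n\kappa}.$$
The errors of the solves change $x$ by $O(k(2n\kappa)^{-C'})$, which preserves the sign if $C'$ is large. The unknown factor $\mu$ only rescales $x$. We evaluate $f$ at the result for every shift and return the best point. □

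## III. A METHOD FOR BLOCK-SPARSE HESSIANS

### A. Eliminating variables

Call a block *small* if $\psi(a_j,b_j)=a_jb_j$, and *large* otherwise. We first read $g$, the diagonal of $H$ and all small blocks. This takes $O(\Psi)$ values and finishes the job if no block is large. Otherwise let
$$p=\sum_{j\ \rm large}a_j^{1/4}b_j^{3/4},\qquad\text{so that}\quad p\sqrt\kappa\le\Psi .$$

A large block has *level* $\ell\ge0$ if $16^\ell\le b_j/a_j<16^{\ell+1}$. There are $O(\Lambda)$ levels. Let $Y_\ell$ be the union of the sets $A_j$ of the large blocks of level at least $\ell$. Put $Y=Y_0$, and let $Z$ be its complement.

The level of $v\in Z$ is the least level of a large block with $v\in B_j$, or $\infty$ if there is no such block. Let $Z_\ell$ consist of the variables in $Z$ of level $\ell$, and put $Y_\infty=\emptyset$. For a block of level $\ell$ we have $a_j\le8^{-\ell}a_j^{1/4}b_j^{3/4}$ and $b_j\le2^{\ell+1}a_j^{1/4}b_j^{3/4}$. Hence, for finite $\ell$,
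$$|Y_\ell|\le8^{-\ell}p,\qquad |Z_\ell|\le2^{\ell+1}p.\tag{3}$$

The unread entries in a column $v\in Z_\ell$ lie in the rows $Y_\ell$. In particular, $H_{ZZ}$ is known. Order $Z$ by decreasing level, factor $H_{ZZ}=R^TR$ with $R$ upper triangular, and define
$$W=H_{YZ}R^{-1},\qquad S=H_{YY}-WW^T,\qquad y=H_{YZ}H_{ZZ}^{-1}g_Z-g_Y.$$
Since $S^{-1}$ is a principal submatrix of $H^{-1}$, we have $\kappa^{-1}I\preceq S\preceq I$. Also $\|W\|\le1$, because $WW^T\preceq H_{YY}$.

Computing $y$ takes at most $n$ probes. So does completing a vector $x_Y$ by $x_Z=-H_{ZZ}^{-1}(g_Z+H_{ZY}x_Y)$. The completed point has optimality gap $\frac12\|y-Sx_Y\|_{S^{-1}}^2$, while the gap at the origin is at least $\frac12\|y\|^2_{S^{-1}}$. It therefore suffices to reach
$$\|y-Sx_Y\|^2\le\|y\|^2/(4\kappa).\tag{4}$$

**Lemma 2:** We can write $S=S_0-\sum_{\ell<\infty}W_\ell W_\ell^T$ so that, for any $x$:

(a) $S_0x$ can be computed with $O(\Lambda p)$ probes;

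(b) $W_\ell W_\ell^Tx$ can be computed with $|Z_\ell|+|Y_\ell|$ probes;

(c) for any integer $q\ge1$, at most $q+p$ probes give an unbiased estimate of $W_\ell W_\ell^Tx$ with mean square error at most $2p\|x\|^2/(8^\ell q)$.

*Proof.* Since $R^{-1}$ is upper triangular, a column of $W$ of level $\ell$ is a known combination of columns of $H_{YZ}$ of level at least $\ell$. Its entries outside the rows $Y_\ell$ are thus known.

Write the columns of level $\ell$ as $K_\ell+W_\ell$, where $W_\ell$ retains the rows $Y_\ell$ and $K_\ell$ retains the others. Then $K_\ell$ is known, $W_\infty=0$ and $\|W_\ell\|\le1$. Each number $u^TW_\ell v$ is one probe, which proves (b).

Set
$$S_0=H_{YY}-\sum_{\ell\le\infty}\big(K_\ell K_\ell^T+K_\ell W_\ell^T+W_\ell K_\ell^T\big).$$
When one of these terms is applied to $x$, each coordinate of the result is known or is a single probe. As $|Y|\le p$, this proves (a).

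For (c), put $v=W_\ell^Tx$, draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_q$, and probe the numbers $\zeta_i^Tv$. Form $\hat v=q^{-1}\sum_i(\zeta_i^Tv)\zeta_i$ and compute $W_\ell\hat v$ with $|Y_\ell|$ probes. The vector $\hat v$ has mean $v$ and covariance $(\|v\|^2I+vv^T)/q$. The mean square error is therefore at most $2\|W_\ell\|_F^2\|x\|^2/q$. Now use $\|W_\ell\|_F^2\le|Y_\ell|$ and (3). □

### B. The iteration

Put $\delta=1/(20\sqrt\kappa)$ and $\beta=1/\log(1/\delta)<1$. Define coefficients $\phi_i$ by
$$\phi(z)=8(1-z)^{2-\beta}=\sum_{i\ge0}\phi_iz^i.$$
One *sweep* of the method is shown in Figure 1. Level $\ell$ is applied exactly once every $2^\ell$ steps. In between, its contribution is extrapolated linearly, and only the extrapolation error is estimated at random.

> Set $x_0=y/8$, and $x_k=0$ for $k<0$.
>
> For $k=0,\dots,J-1$:
>
> 1. For each finite level $\ell$, let $m=2^\ell$ and $s=k\bmod m$.
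>    * If $s=0$, compute and store $W_\ell W_\ell^Tx_k$.
>    * Put $\bar x_k^\ell=(1+s/m)x_{k-s}-(s/m)x_{k-s-m}$, and obtain $W_\ell W_\ell^T\bar x_k^\ell$ from the stored products.
>    * Let $e_k^\ell$ be a fresh estimate of $W_\ell W_\ell^T(x_k-\bar x_k^\ell)$ from Lemma 2(c).
> 2. Put $\eta_k=S_0x_k-\sum_\ell(W_\ell W_\ell^T\bar x_k^\ell+e_k^\ell)$.
> 3. Determine $x_{k+1}$ from $\sum_{i=0}^{k+1}\phi_ix_{k+1-i}=-\eta_k$.
>
> Return $\hat x=\sum_{k<J}(1-\delta)^{k+1}x_k$.

Figure 1. One sweep for $Sx=y$, with $q=\lceil C\Lambda p/\beta^2\rceil$ and $J=\lceil C\delta^{-1}\log(1/\delta)\rceil$.

With $\beta=0$, step 3 would be an undamped momentum iteration. A small positive $\beta$ damps each frequency in proportion to that frequency, which lets all levels share one loop.

## IV. CONVERGENCE THEORY

**Lemma 3:** For $|z|<1$ and $0\le\lambda\le1$,
$$|\phi(z)+\lambda z|\ge2\beta|1-z|^2.$$

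*Proof.* Since $|\phi(z)|\ge4|1-z|^2$, it suffices to prove $|\phi(z)+\lambda z|\ge\beta|\phi(z)|/2$. If $|1-z|\ge1/2$, this follows from $|\phi(z)|\ge2$.

Let $|1-z|<1/2$. By symmetry, assume $\operatorname{Im}z\ge0$. Put $\theta=\arg z\in[0,\pi/6]$ and $\chi=-\arg(1-z)\ge0$. These are the angles at $0$ and $1$ of the triangle with vertices $0,1,z$. As $|z|<1$, the third angle is at least $\chi$, so $2\chi+\theta\le\pi$.

The argument of $\phi(z)/z$ has absolute value $(2-\beta)\chi+\theta$. This is at most $\pi-\beta\pi/4$ if $\chi\ge\pi/4$, and at most $2\pi/3$ otherwise. The distance from $\phi(z)/z$ to the nonpositive real axis is therefore at least $|\phi(z)/z|\sin(\beta\pi/4)\ge\beta|\phi(z)/z|/2$. □

For integers $0\le s<m$, define
$$\pi_s(z)=1-(1+s/m)z^s+(s/m)z^{s+m}.$$
This polynomial describes the extrapolation error in Figure 1. Let $h_k(\lambda)$ and $u^s_k(\lambda)$ be the Taylor coefficients of $1/(\phi(z)+\lambda z)$ and $\pi_s(z)/(\phi(z)+\lambda z)$, respectively. Both are taken to be zero for $k<0$.

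**Lemma 4:** For every integer $i$ and every $\lambda\in[0,1]$,
$$\sum_{k\ge0}\big|u^{\,k\bmod m}_{k-i}(\lambda)\big|^2\le Cm^3/\beta^2.$$

*Proof.* The polynomial $\pi_s$ and its derivative vanish at $1$. On the unit disc $|\pi_s|\le4$ and $|\pi_s''|\le6m^2$. By Lemma 3,
$$\left|\frac{\pi_s(z)}{\phi(z)+\lambda z}\right|\le\frac2\beta\min\{m^2,|1-z|^{-2}\}.$$
Apply Parseval's identity to this bounded function and to its product with $1-z$. Writing $u_k=u^s_k(\lambda)$, we get
$$\sum_k|u_k|^2\le Cm^3/\beta^2,\qquad\sum_k|u_k-u_{k-1}|^2\le Cm/\beta^2.$$
Comparing $u_k$ with the $m$ terms starting at $k$ gives
$$|u_k|^2\le\frac2m\sum_{k\le l<k+m}|u_l|^2+2m\sum_{k<l<k+m}|u_l-u_{l-1}|^2.$$
The sum of $|u_k|^2$ over one residue class modulo $m$ is thus at most $Cm^2/\beta^2$. The sum in the lemma uses one residue class for each of the $m$ values of $s$. □

**Lemma 5:** A sweep uses $O(n+\Lambda^5p\sqrt\kappa)$ probes and returns $\hat x$ with $\mathbb E\|y-S\hat x\|^2\le\|y\|^2/4$.

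*Proof.* For the analysis, continue the iteration for all $k$. The errors $\xi_k=\eta_k-Sx_k$ are martingale differences. Put $\xi_{-1}=-y$. Step 3 gives the identity of power series
$$(\phi(z)I+zS)\sum_{k\ge0}x_kz^k=y-\sum_{k\ge0}\xi_kz^{k+1}.\tag{5}$$
Consequently, with $m=2^\ell$,
$$x_k=-\sum_{i\ge-1}h_{k-1-i}(S)\xi_i,\qquad x_k-\bar x^\ell_k=-\sum_{i\ge-1}u^{\,k\bmod m}_{k-1-i}(S)\xi_i.$$
The terms in each sum are orthogonal in $L^2$.

Let $\Sigma_K=\sum_{k=0}^K\mathbb E\|\xi_k\|^2$. Diagonalizing $S$ and applying Lemma 4 yields
$$\sum_{k\le K}\mathbb E\|x_k-\bar x_k^\ell\|^2\le C8^\ell\beta^{-2}(\|y\|^2+\Sigma_K).$$
Given the past, the estimates at different levels are independent. The factor $8^\ell$ cancels against the one in Lemma 2(c), so by the choice of $q$,
$$\Sigma_K\le\frac{C\Lambda p}{q\beta^2}(\|y\|^2+\Sigma_K)\le\frac1{17}(\|y\|^2+\Sigma_K).$$
Hence $\Sigma_K\le\|y\|^2/16$ for all $K$.

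Lemma 3 and Cauchy's estimate on the circle of radius $1-1/(k+2)$ give $|h_k(\lambda)|\le C(k+1)^2/\beta$. The $L^2$ norm of $x_k$ is thus at most $C(k+1)^2\|y\|/\beta$. It follows that $x_\infty=\sum_k(1-\delta)^{k+1}x_k$ converges in $L^2$. By the choice of $J$, it is within $\|y\|/16$ of $\hat x$ in that norm.

Set $z=1-\delta$ in (5). With $\mu=\phi(z)/z=8e\delta^2/(1-\delta)\le1/(16\kappa)$ we find
$$y-Sx_\infty=\mu(\mu I+S)^{-1}y+S(\mu I+S)^{-1}\sum_{k\ge0}z^{k+1}\xi_k.$$
The two terms have $L^2$ norms at most $\|y\|/16$ and $\|y\|/4$. Together with the truncation error, this proves the residual bound.

Apart from the stored products, a step costs $O(\Lambda(p+q))=O(\Lambda^4p)$ probes. By (3), the stored products cost at most
$$\sum_\ell(J2^{-\ell}+1)(|Z_\ell|+|Y_\ell|)=O(n+\Lambda Jp).$$
Finally, $J=O(\Lambda\sqrt\kappa)$. □

**Theorem 6:** For any description of the pattern by blocks, regardless of overlap, and any $\kappa\ge1$,
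$$T_{\min}(\kappa)\le C\Lambda^6\Psi,\qquad T_{\rm esc}(\kappa)\le C\Lambda^9\Psi.$$

*Proof.* After each sweep, compute the residual exactly with $O(n+\Lambda p)$ probes and use it as the next right-hand side. By Lemma 5 and Markov's inequality, $O(\Lambda)$ sweeps give (4) with probability at least $2/3$. The second bound follows from Lemma 1. □

## V. THE HARD FUNCTIONS

Fix $N\ge1$ and $1\le a\le b$, and put $d=Nab$. An *array* is a list $G=(G_1,\dots,G_N)$ of $a\times b$ matrices, viewed as a point of $\mathbb R^d$. From here on $|\cdot|$ denotes the Euclidean norm of an array or vector, and $\|G\|=\max_j\|G_j\|$ is the largest spectral norm.

Suppose the pattern contains $N$ blocks of size $a\times b$ whose $2N$ index sets are pairwise disjoint. Given $\tau>0$, place the matrices $G_j$ and their transposes in these blocks, add $\tau I$, and divide by $3\tau$. The result $H(G)\in\mathcal L$ satisfies
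$$\lambda_{\min}(H(G))=\frac{\tau-\|G\|}{3\tau},\qquad\|H(G)\|\le1\ \text{ if }\ \|G\|\le2\tau.\tag{6}$$
A value of $\frac12x^TH(G)x$ amounts to one linear measurement of $G$.

We will take $G$ to be a Gaussian array whose spectral norm has been pushed below its natural size. The following concentration inequality is used repeatedly [12].

(C) *If a random vector has density proportional to $\exp(-|x|^2/2-V(x))$ with $V$ convex, then any $\lambda$-Lipschitz function of it has variance at most $\lambda^2$, and exceeds its mean by $s$ with probability at most $\exp(-s^2/(2\lambda^2))$.*

Let $\gamma$ be the standard Gaussian measure on $a\times b$ matrices, and put
$$\tau_0=\sqrt b-\tfrac14\sqrt a,\qquad \mathcal K=\{M:\|M\|\le\tau_0\}.$$

**Lemma 7:** We have $\gamma(\mathcal K)\ge e^{-Ca^2}$. For $s\ge0$,
$$\gamma(\|M\|\le\tau_0+s)\le e^{Ca^{3/2}s}\gamma(\mathcal K).$$

*Proof.* By Bartlett's decomposition [14], $\|M\|$ is distributed as the norm of an $a\times a$ lower triangular matrix with independent entries. The diagonal entries have laws $\chi_b,\dots,\chi_{b-a+1}$, and those below the diagonal are standard normal.

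By Stirling's formula, the density of $\chi_b$ at $\sqrt b$ is at least $c$. On $[\sqrt b/4,\sqrt b]$ its logarithmic derivative is $(b-1)/x-x\le5(\sqrt b-x)$. The density there is thus at least $c\exp(-3(\sqrt b-x)^2)$. Integrating over $[\sqrt b-\frac34\sqrt a,\sqrt b-\frac12\sqrt a]$ shows that $\chi_b\le\sqrt b-\sqrt a/2$ with probability at least $e^{-Ca}$. By stochastic domination the same holds for each diagonal entry.

The strictly lower part has expected norm at most $2\sqrt a$, by comparison with a full Gaussian matrix. Its norm is therefore at most $4\sqrt a$ with probability at least $1/2$. Shrinking this event by the factor $32$ reduces its probability by a factor of at most $32^{a^2}$. Altogether,
$$\gamma\big(\|M\|\le\tau_0-\sqrt a/8\big)\ge e^{-Ca^2}.$$
The function $s\mapsto\log\gamma(\|M\|\le s)$ is nonpositive, and it is concave by Prékopa's theorem [18]. Its slope beyond $\tau_0$ is hence at most $Ca^2/(\sqrt a/8)$. □

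Put
$$L=C_0\log(2Nb),\qquad\sigma=\frac{c_0}{a^{3/2}L},\qquad\rho=\sqrt{1-\sigma^2}.$$
We first choose the absolute constant $c_0$ small and then $C_0$ large. Until the last paragraph of the proof of Lemma 10, the other constants do not depend on these two.

For an array $X$, define the convex, continuously differentiable function
$$V(X)=\frac1{2\sigma^2}\sum_j\operatorname{dist}(X_j,\mathcal K)^2,$$
where the distance is Euclidean. Draw $X$ with density proportional to $\exp(-|X|^2/2-V(X))$. Draw an independent standard Gaussian array $\Gamma$, and set
$$G=\rho X+\sigma\Gamma,\qquad\Gamma'=\sigma X-\rho\Gamma.$$
This change of variables is orthogonal, and $X=\rho G+\sigma\Gamma'$. With respect to standard Gaussian measure, the pair $(G,\Gamma')$ therefore has a density proportional to
$$\exp\big(-V(\rho G+\sigma\Gamma')\big).\tag{7}$$
By Lemma 7 this density is at most $e^h$, where $h=CNa^2$.

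**Lemma 8:** For $s\ge0$, each of $\|X_j\|$ and $\|G_j\|$ exceeds $\tau_0+s\sigma$ with probability at most $Ce^{-cs^2}$. Moreover,
$$\Phi:=d-\mathbb E|G|^2\ge Na^{3/2}b^{1/2}/8.$$

*Proof.* Let $v\in\mathbb R^b$ satisfy $|v|\ge\tau_0+s\sigma$, and let $\zeta$ be standard Gaussian. The second moment of $|\rho v+\sigma\zeta|$ is
$$\rho^2|v|^2+\sigma^2b\ge\rho^2(\tau_0+s\sigma)^2+\sigma^2\tau_0^2\ge(\tau_0+\rho^2s\sigma)^2.$$
Its variance is at most $\sigma^2$ by (C), so
$$\mathbb E|\rho v+\sigma\zeta|\ge\tau_0+(s/2-1)\sigma.\tag{8}$$

Consider a matrix $M$ with $\|M\|\ge\tau_0+s\sigma$. At $M$, the density of $X_j$ with respect to $\gamma$ is at most $e^{-s^2/2}/\gamma(\mathcal K)$.

For $G_j$, apply (8) and (C) to $v=M^Tu$, where $u$ is a top left singular vector. For an independent standard Gaussian matrix $M'$, they give $\|\rho M+\sigma M'\|\ge\tau_0+s\sigma/4$ except with probability $Ce^{-cs^2}$. By (7), the density of $G_j$ at $M$ is at most $Ce^{-cs^2}/\gamma(\mathcal K)$.

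By Lemma 7, the shell $\tau_0+i\sigma\le\|M\|\le\tau_0+(i+1)\sigma$ has $\gamma$-measure at most $e^{i+1}\gamma(\mathcal K)$. Summing over the shells proves both tail bounds.

In particular, $(\mathbb E\|G_j\|^2)^{1/2}\le\tau_0+C\sigma\le\sqrt b-\sqrt a/8$. Since $|G_j|^2\le a\|G_j\|^2$, we get $\mathbb E|G_j|^2\le a(b-\sqrt{ab}/8)$. □

## VI. LOWER BOUNDS

Consider a deterministic procedure that makes at most $t<d$ adaptive linear measurements. By Gram–Schmidt and padding, we may assume that it makes exactly $t$ and that they are orthonormal. Let $\alpha\in\mathbb R^t$ be the answers. Let $P=P(\alpha)$ be the orthogonal projection onto the unmeasured directions.

Induction on $t$ gives two standard facts. If the input has law $\mathcal N(\mu,s^2I)$, then given $\alpha$ its projection by $P$ has law $\mathcal N(P\mu,s^2P)$. If the input is standard Gaussian, so is $\alpha$.

A *rank-one array* has a matrix $uv^T$, with $|u|=|v|=1$, in one position $j$ and zeros elsewhere. Call it *active* if $u,v$ is a singular pair of $X_j$ with singular value above $\tau_0$. We now show that a procedure run on $G$ cannot reliably measure all active directions.

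**Lemma 9:** There are absolute constants $c_1,c_2>0$ with the following property. If $1\le t\le c_1d$, then with probability at least $c\sigma^2-2e^{-L}$ some active array $R$ satisfies
$$|PR|\ge\vartheta:=c_2/\sqrt L.$$

*Proof.* We first show that the answers account for at most half of the deficit $\Phi$. For $s>0$, Jensen's inequality and the density bound give
$$s(t-\mathbb E|\alpha|^2)\le\log\mathbb Ee^{s(t-|\alpha|^2)}\le h+st-\tfrac t2\log(1+2s)\le h+ts^2.$$
Optimizing over $s$ and using Lemma 8, we obtain for small $c_1$
$$t-\mathbb E|\alpha|^2\le2\sqrt{th}\le\Phi/2.\tag{9}$$

Next, condition on $(\alpha,\Gamma')$. By (7), $PG$ then has density proportional to $\exp(-|PG|^2/2-V(\rho G+\sigma\Gamma'))$ on the range of $P$. Put
$$D=G-\mathbb E[G\mid\alpha,\Gamma'],\qquad F=\rho\nabla V(X).$$
The array $D$ lies in the range of $P$. Integration by parts on this space gives $\mathbb E\langle G+F,D\rangle=d-t$. Also,
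$$\mathbb E\langle G,D\rangle=\mathbb E|D|^2\le\mathbb E|PG|^2=d-\Phi-\mathbb E|\alpha|^2.$$
Together with (9), this yields
$$\mathbb E\langle F,D\rangle\ge\Phi/2.\tag{10}$$

Projection onto $\mathcal K$ truncates the singular values at $\tau_0$. Thus $F=\sum_iw_iR_i$, where the $R_i$ are the active arrays and $w_i>0$. Integration by parts on the whole space gives $\mathbb E\langle F,G\rangle=\Phi$. As $\Gamma$ is independent of $X$,
$$\Phi=\rho\,\mathbb E\langle F,X\rangle\ge\tfrac12\tau_0\,\mathbb E\sum_iw_i.$$

Let $\mathcal A$ be the event that $\langle R,D\rangle\ge\tau_0/8$ for some active $R$. By the last display, the complement of $\mathcal A$ contributes at most $\Phi/4$ to (10). Lemma 8 gives $\mathbb E|F|^4\le C(Na/\sigma^2)^2$ and $\mathbb E|D|^4\le16\,\mathbb E|G|^4\le Cd^2$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal A)\ge\frac{(\Phi/4)^2}{\mathbb E\,|F|^2|D|^2}\ge\frac{c\,\Phi^2\sigma^2}{Nad}\ge c\sigma^2.$$

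Finally, the rank-one arrays have an $e^{-L}$-net of size $e^{CbL}$. Given $(\alpha,\Gamma')$, the function $\langle R,D\rangle$ has mean zero and is $|PR|$-Lipschitz in $PG$. By (C) and a union bound, except with probability $e^{-L}$, every $R$ in the net satisfies $\langle R,D\rangle\le C\sqrt{bL}\,|PR|$. By Markov's inequality, except with probability $e^{-L}$, we also have $|D|\le e^{L/2}\sqrt d\le e^L/100$.

When both statements hold, every rank-one array satisfies
$$\langle R,D\rangle\le C\sqrt{bL}\,(|PR|+e^{-L})+1/100.$$
Since $\tau_0/8\ge3\sqrt b/32$, the event $\mathcal A$ then forces $|PR|\ge c_2/\sqrt L$ for some active $R$. □

An unmeasured active direction lets us create negative curvature without changing any observed value.

**Lemma 10:** Suppose the pattern contains $N$ blocks of size $a\times b$, $a\le b$, whose $2N$ index sets are pairwise disjoint. If $\kappa\ge Ca^{3/2}b^{1/2}\log n$, then
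$$T_{\rm esc}(\kappa)\ge cNab/\log^2n.$$

*Proof.* Put $\Delta=C_3\sigma\sqrt L$ and $\tau=\tau_0+\Delta$, with $C_3$ a large constant. For small $c_0$ we have $\tau\le2\tau_0$. Except with probability $3e^{-L}$, the following hold for every active array, with position $j$ and left vector $u$:
$$\|G\|\le\tau,\qquad|G_j^Tu|\ge\tau_0-\Delta,\qquad|\Gamma_j^Tu|\le C\sqrt{bL}.\tag{11}$$
The first bound follows from Lemma 8. For the others, condition on $X$, and use (8), (C) and a union bound over at most $Na$ singular vectors.

Consider a deterministic test that makes $t\le c_1d$ measurements and accepts whenever $\|G\|\le\tau$. Let $\mathcal C$ be the event that (11) and the conclusion of Lemma 9 both hold. Then
$$\Pr(\mathcal C)\ge c\sigma^2-5e^{-L}\ge e^{-L}.$$
Choose the array $R$ of Lemma 9 as a function of $(X,\alpha)$ alone. Let it be $uv^T$ in position $j$, and put $U=PR/|PR|$. Then $u^TU_jv=|PR|\ge\vartheta$. On $\mathcal C$, for small $c_0$,
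$$\langle G_j^Tu,U_j^Tu\rangle\ge\rho\tau_0\vartheta-\sigma|\Gamma_j^Tu|\ge\tau_0\vartheta/4.$$

Let $s=24\Delta/\vartheta$, so that $s\le C\sigma L\le\tau$. Since $|G_j^Tu|\le2\tau_0$,
$$2\tau\ge\|G+sU\|\ge|G_j^Tu+sU_j^Tu|\ge|G_j^Tu|+s\vartheta/8\ge\tau+\Delta.$$
The arrays $G$ and $G+sU$ produce the same answers, so the test accepts both.

Let $\mathcal C'$ be the image of $\mathcal C$ under $(X,G)\mapsto(X,G+sU)$. Given $(X,\alpha)$, the array $PG$ is Gaussian with covariance $\sigma^2P$, and $U$ is a fixed unit vector in the range of $P$. The likelihood ratio of the shift has second moment $e^{s^2/\sigma^2}$. The Cauchy–Schwarz inequality gives
$$\Pr(\mathcal C')\ge\Pr(\mathcal C)^2e^{-s^2/\sigma^2}\ge e^{-CL^2}.$$
We conclude that every such test satisfies
$$\Pr\big(\text{it accepts and }\tau+\Delta\le\|G\|\le2\tau\big)\ge e^{-CL^2}.\tag{12}$$

The hypothesis on $\kappa$ ensures $\Delta/(3\tau)\ge1/\kappa$. Run an optimal escape method $k=\lceil C'L^2\rceil$ times on $H(G)$, evaluate $f$ at each output, and accept if none of these values is negative. By (6), this test always accepts when $\|G\|\le\tau$. It accepts with probability at most $3^{-k}$ when $\tau+\Delta\le\|G\|\le2\tau$. If it used at most $c_1d$ measurements, (12) would hold for every outcome of its random choices, which is impossible for large $C'$. Hence $k(T_{\rm esc}+1)>c_1d$. As $L=O(\log n)$, the lemma follows. □

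The term $n$ in $\Psi$ is accounted for by a standard argument from adaptive sensing [3].

**Lemma 11:** For every pattern and every $\kappa\ge4$, $T_{\rm esc}(\kappa)\ge cn/\log n$.

*Proof.* Let $H_0=\operatorname{diag}(\frac12+s\zeta_i)$, with independent standard normal $\zeta_i$. Choose $s=c/\sqrt{\log n}$ so that $\max_i|s\zeta_i|\le1/4$ with probability at least $0.99$. Put $H_i=H_0-e_ie_i^T$.

An escape method finds a negative value with probability at most $0.01$ on $H_0$, and at least $0.66$ on each $H_i$. Include the evaluation of its output, so that it makes $t=T_{\rm esc}+1$ measurements. We may assume $t<n$ and that the measurements $v_1,\dots,v_t$ of the diagonal are orthonormal.

The relative entropy of the run under $H_0$ with respect to the run under $H_i$ is $\mathbb E_0\sum_k\langle v_k,e_i\rangle^2/(2s^2)$. By Pinsker's inequality it is at least $1/2$. Summing over $i$ gives $t\ge ns^2$. □

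We can now combine the two sides.

**Theorem 12:** Let the pattern be described by blocks with overlap $\omega$, and let $\kappa\ge100$. Then both $T=T_{\min}(\kappa)$ and $T=T_{\rm esc}(\kappa)$ satisfy
$$\frac{c\,\Psi}{\omega^2\Lambda^{8}}\le T\le C\Lambda^9\,\Psi,\qquad\text{where}\quad\Psi=n+\sum_j\min\{a_jb_j,\ a_j^{1/4}b_j^{3/4}\sqrt\kappa\}.$$

*Proof.* The upper bounds are Theorem 6. We show that $T_{\rm esc}(\kappa)\ge c\Psi/(\omega^2\Lambda^5)$ for $\kappa\ge4$. Lemma 1 then gives the bound for $T_{\min}$, since dividing $\kappa$ by $24$ changes $\Psi$ by at most a constant factor.

First take $N$ disjoint blocks as in Lemma 10, with $a$ and $b$ powers of two. Put $\kappa'=\kappa/(C\log n)$, with the constant of that lemma. Let $m\ge1$ be the least power of two such that $a^{3/2}b^{1/2}/m^2\le\kappa'$.

If $m\le a$, each block contains $m$ disjoint blocks of size $(a/m)\times(b/m)$, and Lemma 10 applies to these. They have
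$$Nab/m\ge N\min\{ab,\ \tfrac12a^{1/4}b^{3/4}\sqrt{\kappa'}\}$$
entries in total. If $m>a$, then $\kappa'<\sqrt{b/a}$, so $Na^{1/4}b^{3/4}\sqrt{\kappa'}<Nb\le n$, and we use Lemma 11. In both cases,
$$T_{\rm esc}(\kappa)\ge cN\psi(a,b)/\Lambda^3.\tag{13}$$

Now consider the given blocks. Those with $b_j=1$ contribute at most $\omega n$ to $\Psi$. They and the term $n$ are covered by Lemma 11.

For the others, assign each variable independently to at most one of the sets $A_j,B_j$ containing it, choosing each with probability $1/(2\omega)$. This produces pairwise disjoint subsets. Their sizes satisfy
$$\mathbb E\,a_j'b_j'\ge\frac{a_j(b_j-1)}{4\omega^2}\ge\frac{a_jb_j}{8\omega^2}.$$
Extend $\psi$ symmetrically, with value zero when a set is empty. The ratio $\psi(a,b)/(ab)$ is nonincreasing in each argument. Some assignment therefore gives
$$\sum_j\psi(a_j',b_j')\ge\frac1{8\omega^2}\sum_j\psi(a_j,b_j).$$
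Rounding the sizes down to powers of two loses a factor of at most four. There are then $O(\Lambda^2)$ block shapes. Apply (13) to the shape with the largest total. □

For very narrow cones of negative curvature, neither blocks nor logarithms are needed.

**Theorem 13:** For every pattern and every $\kappa\ge4r$,
$$r/16-1\le T_{\rm esc}(\kappa)\le r.$$

*Proof.* The values $f(e_i)$, together with $f(e_i+e_j)$ for the positions $i<j$ of the pattern, determine $H$. This proves the upper bound.

Let $M$ be uniform on $\{M\in\mathcal L:\|M\|\le1+2/r\}$. Run an escape method four times on each of $(I\pm M)/4$, evaluate the outputs, and accept if no output has a negative value. The test always accepts if $\|M\|\le1$. It accepts with probability at most $1/81$ if $\|M\|>1+1/r$.

Suppose $8(T_{\rm esc}+1)\le r/2$, and fix the random choices. The answers confine $M$ to an affine space $E$ of dimension at least $r/2$. Given the answers, $M$ is uniform on the part of $E$ inside its support. Let $v(s)$ be the volume of $\{M\in E:\|M\|\le s\}$.

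If $v(1)>0$, the test accepts on all of $E$. Dilate $\{M\in E:\|M\|\le1+1/r\}$ about one of its points by the factor $1+1/(4r)$. This increases norms by at most $1/r$, so
$$v(1+2/r)-v(1+1/r)\ge\Big(\big(1+\tfrac1{4r}\big)^{\dim E}-1\Big)v(1)\ge v(1)/8.$$
Averaging over $E$, the test accepts a matrix with $\|M\|>1+1/r$ with probability at least
$$\tfrac18\Pr(\|M\|\le1)=\tfrac18(1+2/r)^{-r}\ge e^{-2}/8>1/81.$$
This holds for every outcome of the random choices, a contradiction. □

## VII. EFFICIENCY FOR COMMON PATTERNS

Table I lists consequences of Theorem 12. An element function of $n_j$ variables contributes one block with $A_j=B_j$. A set of $a$ linking variables contributes one $a\times n$ block. A band of half-width $w\ge1$ contains disjoint diagonal blocks of size $w$ and is covered by diagonal blocks of size at most $2w$ with overlap two. Both costs are monotone in the pattern, so these two descriptions determine the cost of the band.

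| Pattern | Values needed for either task |
|---|---|
| Dense | $n\min\{n,\sqrt\kappa\}$ |
| Band of half-width $w$ | $n\min\{w,\sqrt\kappa\}$ |
| Elements of sizes $n_j$, each variable in boundedly many | $n+\sum_jn_j\min\{n_j,\sqrt\kappa\}$ |
| Diagonal with $a$ dense rows and columns | $n+\min\{an,\ a^{1/4}n^{3/4}\sqrt\kappa\}$ |

Table I. Optimal counts for quadratics with $\kappa\ge100$, up to powers of $\Lambda$.

The theorem is also tight up to logarithms for every skyline pattern. In such a pattern, column $j$ of the upper triangle occupies an arbitrary interval of rows $[l_j,j]$. Split each of these intervals into its $O(\log n)$ maximal dyadic subintervals. Pair each dyadic interval with the set of columns that use it. These pairs describe the pattern exactly, and their overlap is $O(\log n)$.

## VIII. DISCUSSION

For quadratics, the results say when it pays to compute every unknown curvature entry, as the method of [8] does. On any pattern, doing so is optimal up to a constant for leaving a saddle point with $\kappa\ge4r$. On a band it is optimal up to logarithms for both tasks once $\sqrt\kappa$ reaches the bandwidth. For $a$ linking variables the corresponding threshold is $\kappa\approx a^{3/2}n^{1/2}$. This is far beyond the value $a^2$ suggested by a comparison with conjugate gradients.

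The lower bounds apply to any function class that contains our quadratics. The upper bound is proved only for quadratics and exact values. We have not studied rounding errors, tried to reduce the logarithmic factors, or tested the method numerically.

The bounds can fail to match when a pattern has many entries per row but no large dense blocks, as for a regular graph of high degree and girth. Theorem 13 settles the escape problem for such patterns when $\kappa\ge4r$. Their exact cost for smaller $\kappa$ is not determined here.
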